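\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Adaptive Regret for Bandits with Two Queries:\\ An Iterated Logarithm per Arm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strongly adaptive learner must compete with the best arm on every interval $I$ of a game with $n$ arms and $T$ rounds. Lu et al.\ (ICLR 2024) showed that two queries per round allow expected regret $O(\sqrt{n|I|\log n}\,\log^{1.5}T)$, and asked whether the dependence on $T$ can be reduced. We determine the optimal dependence on both $n$ and $T$. An efficient two-query algorithm has expected regret
\[
O\Big(\sqrt{|I|\,(n\log\log T+\log T)}\Big)
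\]
on every interval. Inside the logarithms $T$ can be replaced by a constant multiple of $T/|I|$, so the regret on the whole horizon is $O(\sqrt{nT})$. We prove a matching lower bound. In particular, the term $n\log\log T$ is necessary: it is the cost of sharing the queries among all time scales. If the maximum over intervals of a given length is taken inside the expectation, the optimal rate becomes $\sqrt{n|I|\log(eT/|I|)}$, and the same algorithm attains it.
\end{abstract}

\section{Introduction}

Small regret over a long horizon does not prevent a learner from performing badly for a long time after the environment changes. Adaptive regret \cite{HS09} addresses this by evaluating the learner on all intervals, and strongly adaptive regret \cite{DGS15} requires the guarantee to shrink with the length of the interval. With full information and $n$ experts, the optimal guarantee is $\Theta(\sqrt{|I|\log(nT)})$ \cite{JOWW17,DM19}.

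With bandit feedback, no bound of the form $|I|^{1-\varepsilon}\mathrm{polylog}(T)$ is possible \cite{DGS15}. Lu, Zhang, Chen, Zhang, Woodruff and Hazan \cite{LZC24} discovered that one extra observation per round removes this obstacle. Their algorithm StABL has expected regret $O(\sqrt{n|I|\log n}\,\log^{1.5}T)$, and their main open question is whether the factor $\log^{1.5}T$ can be lowered. The full-information result suggests $\sqrt{n|I|\log T}$ as a target. However, the known lower bounds do not force $n$ and $\log T$ to multiply. We therefore ask:
\begin{center}
\textit{What is the exact order of strongly adaptive regret with two queries per round?}
\end{center}
We answer this question up to universal constants. The $\log T$ cost is paid only once, while each arm costs $\log\log T$.

\subsection{Our Results}

For $x\ge1$ define
\[
H(x)=n\ln(3+\log_2x)+\log_2x .
\]
First, we give a two-query algorithm with expected regret $O\big(\sqrt{|I|\,H(T/|I|)}\big)$ on every interval $I$ (Theorem~\ref{thm:upper}). It takes $O(n\log T)$ arithmetic operations per round.

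Second, we prove that this is optimal. Whenever $\tau\ge H(T/\tau)$, every two-query algorithm can be made to suffer expected regret $\Omega\big(\sqrt{|I|\,H(T/\tau)}\big)$ on some interval of length at least $\tau$ (Theorem~\ref{thm:lower}). Thus one algorithm has the best possible factor for every minimum length $\tau$ at once.

\begin{table}[ht]
\centering
\caption{Expected regret guarantees that hold for all intervals. The last row assumes $T\ge n^2$.}
\medskip
\begin{tabular}{|c|c|c|}
\hline
Result & Adaptive regret & Queries per round\\ \hline
Full information \cite{JOWW17,DM19} & $\Theta\big(\sqrt{|I|(\log n+\log T)}\big)$ & $n$\\ \hline
StABL \cite{LZC24} & $O\big(\sqrt{|I|\,n\log n\log^3T}\big)$ & $2$\\ \hline
\textbf{Theorem~\ref{thm:upper}} & $O\big(\sqrt{|I|(n\log\log T+\log T)}\big)$ & $2$\\ \hline
\textbf{Theorem~\ref{thm:lower}} & $\Omega\big(\sqrt{|I|(n\log\log T+\log T)}\big)$ & $2$\\ \hline
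\end{tabular}
\end{table}

These bounds, like the proof in \cite{LZC24}, fix the interval before taking the expectation. Finally, we consider the expectation of the worst regret among all intervals of length $L$. Its optimal order is $\sqrt{nL\log(eT/L)}$, and our algorithm achieves it without retuning (Theorem~\ref{thm:max}). So the bound of \cite{LZC24} is improved under either convention.

\subsection{Related Work}

\paragraph{Adaptive Regret Minimization}
The use of geometric intervals goes back to \cite{HS09,DGS15}. Jun et al.\ \cite{JOWW17} obtained a $\sqrt{\log T}$ overhead with full information, and Daniely and Mansour \cite{DM19} showed that it is necessary. The $\log T$ term of our lower bound is essentially their result, which we reprove in the form we need. Our rule for combining scales is Prod \cite{CMS07} with several learning rates and confidence-rated experts \cite{BM07,GSE14}. Versions of it are also used in \cite{DGS15,LZC24}.

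\paragraph{Bandits with Additional Observations}
Avner et al.\ \cite{AMS12} introduced the separation of the played arm from the observed arm. Seldin et al.\ \cite{SBCA14} showed that static regret remains $\Omega(\sqrt{nT})$ with a constant number of observations. The closest work to ours is \cite{LZC24}, from which we take the model and the idea of serving all scales with one importance-weighted query. More recently, Braverman et al.\ \cite{BGWWZ26} obtained two-query interval regret bounds in polylogarithmic memory. Their bounds carry $\mathrm{polylog}(nT)$ factors.

\paragraph{Related Techniques}
Our base update is a linearized log-barrier-type step, related to LB-Prod of Zimmert and Marinov \cite{ZM24}. Cancelling variance with a deliberately created negative term is an idea familiar from \cite{ALNS17,CLW21}. For switching regret with one query, Zhang \cite{Z26} runs dyadic subroutines that start with small weights and look for arms beating a main learner. Our base learners have a similar role. To our knowledge, the new ingredients here are the priority rule for sharing the query, the fee that bounds the total demand for it, and the multi-scale lower bound.

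\section{Settings and Preliminaries}

There are $n\ge2$ arms and $T$ rounds, with losses $\ell_t\in[0,1]^n$. If $x_t$ is the arm played in round $t$, the regret against arm $i$ on an interval $I\subseteq[T]$ is
\[
\Reg(I,i)=\sum_{t\in I}\big(\ell_t(x_t)-\ell_t(i)\big).
\]
For a given algorithm, let
\[
R(L)=\sup_{\ell}\max_{|I|=L}\max_i\E[\Reg(I,i)],
\qquad
R^{\max}(L)=\sup_{\ell}\E\Big[\max_{|I|=L}\max_i\Reg(I,i)\Big].
\]
The suprema are over loss sequences fixed in advance. All constants hidden by $O$, $\Omega$ and $\Theta$ are universal.

\subsection{The Query Model}

We use the model of \cite{LZC24}. In round $t$ the learner simultaneously chooses an arm $x_t$ to play and an arm $x_t'$ to query. It pays $\ell_t(x_t)$ and sees $\ell_t(x_t)$ and $\ell_t(x_t')$. Our algorithm uses only the second value, whereas our lower bounds allow the use of both. We write $\E_t$ for expectation given $\ell_t$ and everything before round $t$.

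\subsection{Dyadic Blocks}

For the upper bounds we append zero losses so that $T$ is a power of two. \emph{Level} $k\in\{0,\dots,\log_2T\}$ divides $[T]$ into $2^k$ consecutive \emph{blocks} of length $L_k=T2^{-k}$, so larger $k$ means a finer scale. The maximal blocks contained in an interval partition it, and at most two of them have the same level. Since $H\ge n\ge n/3+1$, we have
\begin{equation}\label{eq:H}
H(2^dx)\le H(x)+d(n/3+1)\le(1+d)H(x)\qquad(d\ge0).
\end{equation}
In particular, the padding affects only constants.

\section{Optimal Adaptive Regret in Multi-Armed Bandits}

Algorithm~\ref{alg} keeps an unnormalized vector $w_k\in\mathbb{R}^n_{>0}$ and a scalar weight $\theta_k$ for each level. The vector is reset in every block, but the scalar is never reset. We omit the time index on the algorithm's variables. Inside a sum over $t$, they take their values in round $t$, after the resets and before the updates.

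\begin{algorithm}[ht]
\caption{Strongly adaptive learner with prioritized queries}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $\kappa=2400$, $C_k=H(2^k)=n\ln(k+3)+k$, $\eta_k=\sqrt{C_k/L_k}$, $\gamma_k=(k+2)^{-2}$.
\STATE Use levels $0,\dots,K$, where $K$ is the largest level with $\kappa\eta_K\le1$. If there is none, play arbitrarily.
\STATE Set $\theta_k=0$ for all $k$.
\FOR{$t=1,\dots,T$}
\STATE For each level $k$ at which a block starts, set $w_k\gets(\gamma_k/n)\mathbf 1$ and $\theta_k\gets\theta_k+4^{-k}$.
\STATE Compute the \emph{demand}, \emph{congestion} and \emph{fee} of each level:
\[
a_k=\|w_k\|_1,\qquad \rho_k=\Big(1+\sum_{j=k}^Ka_j\Big)^2,\qquad f_k=\min\{3,\ \kappa\eta_k\rho_k\}.
\]
\STATE Play $x_t\sim p$ and independently query $x'_t\sim q$, where
\[
p\ \propto\ \sum_k\eta_k\theta_kw_k,\qquad q\ \propto\ p+\frac{\mathbf 1}{n}+\sum_k\frac{w_k}{\rho_k}.
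\]
\STATE Set $\hat\ell(i)=\mathbf 1[x'_t=i]\,\ell_t(i)/q(i)$, \ $\hat r(i)=\ip{p}{\hat\ell}-\hat\ell(i)$, \ and $g_k=\ip{w_k}{\hat r}$.
\STATE For all $k$ and $i$, update
\[
w_k(i)\gets w_k(i)\Big(1+\eta_k\big(w_k(i)+\tfrac1n\big)\big(\hat r(i)-f_k\big)\Big),\qquad
\theta_k\gets\theta_k(1+\eta_kg_k).
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
For all $n\ge2$ and $T\ge1$, every interval $I\subseteq[T]$ and every arm $i$, Algorithm~\ref{alg} satisfies
\[
\E[\Reg(I,i)]=O\Big(\sqrt{|I|\,H(T/|I|)}\Big).
\]
This holds even if $\ell_t$ depends on the learner's choices in earlier rounds.
\end{theorem}

The coordinate $w_k(i)$ grows when arm $i$ beats the learner by more than the fee. While it is below $1/n$, it relies on uniform exploration, which serves all levels at once. Growing from $\gamma_k/n$ to $1/n$ contributes $n\ln(1/\gamma_k)$ to $C_k$, and this is the iterated logarithm. Above $1/n$, the coordinate moves faster and asks for queries in proportion to its size.

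Dividing the query equally among the levels would multiply their variances by about $\log T$. We instead give finer levels priority, so that the variance at level $k$ is multiplied by $\rho_k$, which involves no coarser level. The main point is that $\rho_k$ is constant on average over every block. Because of the fee, a level can sustain a large demand only by outperforming the learner, and the weights $\theta_k$ prevent any level from doing so for long.

\subsection{Proof Sketch}

Fix a block $J$ of level $k$. The full proof, in Appendix~\ref{app:upper}, has four steps.

\textbf{Step 1:} No coordinate of $w_k$ can grow while $f_k=3$. This gives $\eta_k\rho_k\le1/12$ on every sample path, so all updates are stable.

\textbf{Step 2:} A potential for the single coordinate $w_k(i)$ gives
\[
\E[\Reg(J,i)]\le\frac{2C_k}{\eta_k}+O(\eta_k)\,\E\sum_{t\in J}\rho_k .
\]

\textbf{Step 3:} For $j\ge k$, a second potential bounds $\sum_{t\in J}g_j$ from below by the fees paid, and the Prod update bounds it from above. Comparing the two gives $\E\sum_{t\in J}\rho_ja_j=O(L_j+\gamma_jL_k)$. Both terms are summable over $j\ge k$, so $\E\sum_{t\in J}\rho_k=O(L_k)$.

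\textbf{Step 4:} The regret on $J$ is therefore $O(\sqrt{C_kL_k})$. These bounds decay geometrically in $k$, so passing to arbitrary intervals loses only a constant.

\section{A Matching Lower Bound}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n\ge2$, and let $\tau\in[T]$ satisfy $\tau\ge H(T/\tau)$. Suppose that $C>0$ and that a two-query algorithm has $R(L)\le\sqrt{CL}$ for all $\tau\le L\le T$. Then $C=\Omega(H(T/\tau))$.
\end{theorem}

The condition on $\tau$ excludes only lengths at which $\sqrt{\tau H(T/\tau)}$ exceeds the trivial bound $\tau$. For large $T\ge n^2$, the choice $\tau=\lceil T^{3/4}\rceil$ gives $C=\Omega(n\log\log T+\log T)$. The theorem concerns a range of lengths, as strong adaptivity requires. It makes no claim about algorithms designed for one length alone.

The idea behind the iterated logarithm is as follows. If an arm becomes slightly better during a block, the learner must start observing it much more often. By a change of measure, the same jump in observation frequency occurs on pure noise with probability $e^{-O(C/n)}$. This holds at each of the $\log_2(T/\tau)$ scales. But the observation frequencies on nested blocks form a nonnegative martingale across scales, which can make only $O(1)$ such jumps in expectation. Hence $e^{-O(C/n)}\log(T/\tau)=O(1)$. The proof is in Appendix~\ref{app:lower}.

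\section{The Worst Interval in Hindsight}

When the interval is selected after the game, the learner must avoid failing on any of $T/L$ disjoint intervals. In this case $n$ and the logarithm do multiply.

\begin{theorem}\label{thm:max}
Algorithm~\ref{alg} satisfies $R^{\max}(L)=O\big(\sqrt{nL\ln(eT/L)}\big)$ for every $L\in[T]$. Conversely, if $L\ge n\ln(eT/L)$, every two-query algorithm has $R^{\max}(L)=\Omega\big(\sqrt{nL\ln(eT/L)}\big)$.
\end{theorem}

The upper bound applies martingale concentration to the pathwise inequalities behind Theorem~\ref{thm:upper}. Both directions are proved in Appendix~\ref{app:max}.

\section{Conclusions}

We determined the strongly adaptive regret of two-query multi-armed bandits up to universal constants, which settles the main open question of \cite{LZC24}. One consequence is that, for $n=O(\log T/\log\log T)$, two queries give the same order $\sqrt{|I|\log T}$ as full information. Two questions remain.

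\textbf{Constants:} We made no attempt to optimize $\kappa$, and we have not evaluated the algorithm empirically. A version with moderate constants would be useful in practice.

\textbf{Convex losses:} The paper \cite{LZC24} also treats bandit convex optimization. Our analysis is specific to finitely many arms and does not identify the optimal logarithmic factors in that setting.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use the abbreviations
\[
A_k=1+\sum_{j=k}^Ka_j,\qquad y=\ip{p}{\hat\ell},\qquad s_k(i)=w_k(i)+\tfrac1n,\qquad z_k(i)=\hat r(i)-f_k ,
\]
with $A_{K+1}=1$. Thus $\rho_k=A_k^2$, and both $a_k$ and $s_k(i)$ are at most $\rho_k$. The parameters satisfy $\eta_{k+1}\ge\sqrt2\,\eta_k$, $C_k\ge n+k$ and $\sum_k\gamma_k\le1$. The estimator is unbiased:
\begin{equation}\label{eq:unbiased}
\E_t[\hat r(i)]=\E_t[\ell_t(x_t)-\ell_t(i)].
\end{equation}

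\paragraph{Step 1: ranges and variances.}

\begin{lemma}\label{lem:range}
In every round, for every $k\le K$ and every arm $i$, the weights $w_k(i)$ and $\theta_k$ are positive, and
\begin{enumerate}
\item[(a)] $s_k(i)|z_k(i)|\le6\rho_k$ and $\E_t[s_k(i)z_k(i)^2]\le24\rho_k$;
\item[(b)] $|g_k|\le3\rho_k$ and $\E_t[g_k^2]\le6\rho_ka_k$;
\item[(c)] $\eta_k\rho_k\le1/12$ and $36\eta_k\rho_k\le f_k\le\kappa\eta_k\rho_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $b_k=(\kappa\eta_k)^{-1/2}\ge1$. We show by induction on the round that all weights are positive and $a_k\le2b_k$ for all $k$, and we derive (a)--(c) along the way. The hypothesis holds in round~1. Assume it in the current round.

We have $\sum_ka_k/A_k^2\le\sum_k(1/A_{k+1}-1/A_k)\le1$. So the normalizing constant of $q$ is at most $3$, and
\begin{equation}\label{eq:q}
q(i)\ge\frac{p(i)}3,\qquad q(i)\ge\frac1{3n},\qquad q(i)\ge\frac13\Big(\frac1n+\frac{w_k(i)}{\rho_k}\Big)\ge\frac{s_k(i)}{3\rho_k}.
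\end{equation}
Hence $0\le y\le3$ and $\E_t[y^2]\le3\E_t[y]\le3$.

For (a), write $z_k(i)=(y-f_k)-\hat\ell(i)$, where $|y-f_k|\le3$. By \eqref{eq:q},
\[
s_k(i)|z_k(i)|\le s_k(i)\Big(3+\frac1{q(i)}\Big)\le6\rho_k,\qquad
\E_t[s_k(i)z_k(i)^2]\le s_k(i)\Big(18+\frac2{q(i)}\Big)\le24\rho_k .
\]
For (b), note that $g_k=a_ky-\ip{w_k}{\hat\ell}$ is a difference of two numbers in $[0,3\rho_k]$. Therefore $|g_k|\le3\rho_k$ and
\[
\E_t[g_k^2]\le3a_k^2+\sum_i\frac{w_k(i)^2}{q(i)}\le6\rho_ka_k .
\]
For (c), use $b_{k+d}\le2^{-d/4}b_k$ to get
\[
A_k\le1+\frac{2b_k}{1-2^{-1/4}}\le14b_k .
\]
Thus $\eta_k\rho_k\le196/\kappa\le1/12$. The bounds on $f_k$ follow from its definition.

It remains to continue the induction. By (a)--(c),
\begin{equation}\label{eq:stable}
\eta_ks_k(i)|z_k(i)|\le\tfrac12,\qquad\eta_k|g_k|\le\tfrac14,
\end{equation}
so the weights stay positive. If $f_k=3$, then $z_k(i)\le0$ for all $i$, and $a_k$ does not increase. Otherwise $\kappa\eta_k\rho_k<3$, so $a_k<\sqrt3\,b_k$. Each coordinate is then multiplied by at most $1+3\eta_k\rho_k<1+9/\kappa$, so the new value of $a_k$ is below $2b_k$. Finally, a reset gives $a_k=\gamma_k\le2b_k$.
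\end{proof}

\paragraph{Step 2: regret in terms of congestion.}

\begin{lemma}\label{lem:coordinate}
For every block $J$ of level $k\le K$ and every arm $i$, on every sample path,
\[
\sum_{t\in J}\hat r(i)\le\frac{2C_k}{\eta_k}+\kappa\eta_k\sum_{t\in J}\rho_k+2\eta_k\sum_{t\in J}s_k(i)z_k(i)^2 .
\]
\end{lemma}

\begin{proof}
Drop the indices $k$ and $i$, and let $\Psi=n\ln(w/s)\le0$. An update changes $w$ and $s=w+1/n$ to
\begin{equation}\label{eq:ws}
w^+=w(1+\eta sz),\qquad s^+=s(1+\eta wz).
\end{equation}
The resulting change in $\Psi$ is
\[
n\ln\frac{1+\eta sz}{1+\eta wz}
=n\int_w^s\Big(\eta z-\frac{\eta^2\xi z^2}{1+\eta\xi z}\Big)d\xi
\ \ge\ \eta z-2\eta^2sz^2 ,
\]
because $s-w=1/n$ and, by \eqref{eq:stable}, $1+\eta\xi z\ge1/2$. At the start of $J$,
\[
\Psi=-n\ln(1+1/\gamma_k)\ge-2n\ln(k+3)\ge-2C_k .
\]
Summing over $J$ gives $\sum_{t\in J}(\eta z-2\eta^2sz^2)\le2C_k$. Now use $\hat r(i)=z+f_k$ and $f_k\le\kappa\eta_k\rho_k$.
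\end{proof}

\paragraph{Step 3: bounding the congestion.}

\begin{lemma}\label{lem:congestion}
Let $J$ be a block of level $k\le K$, and put $V=\sum_{t\in J}\sum_{j=k}^K\rho_ja_j$. On every sample path,
\[
\sum_{t\in J}\rho_k\le L_k+2V,\qquad 36V\le5L_k+\sum_{t\in J}\sum_{j=k}^Kg_j^2 .
\]
Consequently $\E\sum_{t\in J}\rho_k\le\frac43L_k$.
\end{lemma}

\begin{proof}
The first inequality follows from
\[
\rho_k-1=\sum_{j=k}^K(A_j^2-A_{j+1}^2)\le2\sum_{j=k}^KA_ja_j\le2\sum_{j=k}^K\rho_ja_j .
\]
For the second, fix $j\in\{k,\dots,K\}$. We bound $\eta_j\sum_{t\in J}g_j$ from both sides.

\emph{From below.} Let $\Phi=\sum_i\ln(ns_j(i))\ge0$. At the start of a level-$j$ block, $\Phi=n\ln(1+\gamma_j)\le n\gamma_j$. By \eqref{eq:ws}, an update changes $\Phi$ by
\[
\sum_i\ln\big(1+\eta_jw_j(i)z_j(i)\big)\le\eta_j(g_j-f_ja_j).
\]
Sum this over each of the $L_k/L_j$ level-$j$ blocks in $J$, and use $f_j\ge36\eta_j\rho_j$. We obtain
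\begin{equation}\label{eq:below}
\eta_j\sum_{t\in J}g_j\ge36\eta_j^2\sum_{t\in J}\rho_ja_j-n\gamma_j\frac{L_k}{L_j}.
\end{equation}

\emph{From above.} By the definition of $p$, the sum $\sum_h\theta_h\eta_hg_h$ is a multiple of $\ip{p}{\hat r}=0$. So the multiplicative updates preserve $\sum_h\theta_h$. The total weight ever added is at most $\sum_h2^h4^{-h}\le2$, and hence $\theta_j\le2$ at all times. The first round of $J$ starts a level-$j$ block, so $\theta_j\ge4^{-j}$ in that round. Later additions only increase $\theta_j$. It follows that $\prod_{t\in J}(1+\eta_jg_j)\le2\cdot4^j$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and $\ln(2\cdot4^j)\le2C_j$,
\begin{equation}\label{eq:above}
\eta_j\sum_{t\in J}g_j\le2C_j+\eta_j^2\sum_{t\in J}g_j^2 .
\end{equation}

Combine \eqref{eq:below} and \eqref{eq:above}, divide by $\eta_j^2=C_j/L_j$, and use $n\le C_j$:
\[
36\sum_{t\in J}\rho_ja_j\le2L_j+\gamma_jL_k+\sum_{t\in J}g_j^2 .
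\]
Summing over $j\ge k$ proves the second inequality, because $\sum_{j\ge k}L_j\le2L_k$ and $\sum_j\gamma_j\le1$. By Lemma~\ref{lem:range}(b), $36\E V\le5L_k+6\E V$. As $V$ is bounded, $\E V\le L_k/6$, which gives the last claim.
\end{proof}

\paragraph{Step 4: conclusion.}
Let $J$ be a block of level $k\le K$. Take expectations in Lemma~\ref{lem:coordinate}, and apply \eqref{eq:unbiased}, Lemma~\ref{lem:range}(a) and Lemma~\ref{lem:congestion}:
\[
\E[\Reg(J,i)]\le\frac{2C_k}{\eta_k}+\frac43(\kappa+48)\eta_kL_k=3266\sqrt{C_kL_k}.
\]
If level $k$ is not used by the algorithm, then $\kappa\eta_k>1$, and deterministically
\begin{equation}\label{eq:short}
\Reg(J,i)\le L_k\le\kappa\sqrt{C_kL_k}.
\end{equation}
For an arbitrary interval $I$, let $k$ be the smallest level with $L_k\le|I|$, so that $2^k<2T/|I|$. The maximal blocks in $I$ have levels at least $k$, with at most two per level. By \eqref{eq:H},
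\[
\E[\Reg(I,i)]\le2\cdot3266\sqrt{C_kL_k}\sum_{d\ge0}\sqrt{(1+d)2^{-d}}=O\Big(\sqrt{|I|\,H(T/|I|)}\Big).
\]
This proves Theorem~\ref{thm:upper}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use random loss sequences drawn before the game, with a planted better arm as in \cite{ACFS02}. Bounds on $R(L)$ apply to them by averaging. Let $N_i(J)$ be the number of rounds of $J$ in which arm $i$ is played or queried. Then $\sum_iN_i(J)\le2|J|$. The \emph{transcript} consists of the algorithm's random seed and its observations. We need a standard change of measure.

\begin{lemma}\label{lem:change}
Let $P$ and $Q$ be laws of the losses that agree before an interval $J$. Suppose that, under each, the entries in $J$ are independent of one another and of the past. Suppose also that their laws agree, except that arm $i$ is Bernoulli with mean $\mu$ under $P$ and mean $\mu'$ under $Q$, where $\mu,\mu'\in[1/4,3/4]$. For an integer $u\ge1$, stop the transcript after the $u$-th round of $J$ in which $i$ is observed, or at the end of $J$ if there is no such round. Then every event $E$ determined by the stopped transcript satisfies
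\[
Q(E)^2\le P(E)\exp\big(6(\mu-\mu')^2u\big).
\]
The same holds conditionally on any history before $J$.
\end{lemma}

\begin{proof}
The likelihood ratio $Z$ of the transcript gains one factor for each round of $J$ in which $i$ is observed. Under $P$, this factor has conditional second moment
\[
\chi=1+\frac{(\mu-\mu')^2}{\mu(1-\mu)}\le\exp\big(6(\mu-\mu')^2\big).
\]
If $N$ counts these rounds so far, then $Z^2\chi^{-N}$ is a $P$-martingale with mean one. At the stopping time $N\le u$, so $\E_P[Z^2]\le\chi^u$. Apply Cauchy--Schwarz to $Q(E)=\E_P[Z\mathbf 1_E]$.
\end{proof}

If $C>\tau/4096$, the theorem follows from $\tau\ge H(T/\tau)$. Assume therefore that $C\le\tau/4096$, which makes every gap $\varepsilon$ below at most $1/4$. Let $m=\lfloor\log_2(T/\tau)\rfloor$. In this section, level $k\in\{0,\dots,m\}$ divides the first $\tau2^m$ rounds into $2^k$ equal blocks. All blocks have length at least $\tau\ge n$.

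\paragraph{Step 1: a better arm must be observed often.}
In Steps 1 and 2, assume $n\ge66$, and let $P$ make all losses independent fair bits. Fix a block $J$ of length $L$, and put
\[
\varepsilon=4\sqrt{C/L},\qquad u=\lceil32L/n\rceil\le33L/n\le L/2,\qquad\beta=3168\,C/n .
\]
Then $6\varepsilon^2u\le\beta$. Let $Q_i$ be obtained from $P$ by lowering the mean of arm $i$ to $1/2-\varepsilon$ during $J$.

Under $Q_i$, the expected regret against $i$ on $J$ is $\varepsilon$ times the expected number of rounds of $J$ with $x_t\ne i$. It is at most $\sqrt{CL}=\varepsilon L/4$. By Markov's inequality, $i$ is played at least $L/2$ times with probability at least $1/2$. Hence
\begin{equation}\label{eq:detect}
Q_i(N_i(J)\ge u)\ge\tfrac12 .
\end{equation}
At most $n/16$ arms can have $N_i(J)\ge u$. Applying Lemma~\ref{lem:change} and averaging over $i$ gives $1/4\le e^\beta/16$, that is,
\begin{equation}\label{eq:four}
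e^\beta\ge4 .
\end{equation}

\paragraph{Step 2: jumps cannot occur at every scale.}
Define $d_i(J)=nN_i(J)/|J|$. Let $J'$ and $J$ be the left and right halves of a block of level less than $m$, and consider
\[
E_i=\{d_i(J')\le8,\ d_i(J)\ge32\}.
\]
Take $u$ and $Q_i$ as in Step 1 for the block $J$. The event $d_i(J)\ge32$ is the event $N_i(J)\ge u$, so Lemma~\ref{lem:change} applies to $E_i$. At most $n/4$ arms have $d_i(J')>8$, and every $Q_i$ agrees with $P$ through the end of $J'$. With \eqref{eq:detect}, this gives $\frac1n\sum_iQ_i(E_i)\ge1/4$. Lemma~\ref{lem:change} and Jensen's inequality yield
\begin{equation}\label{eq:jump}
\frac1n\sum_iP(E_i)\ge\frac{e^{-\beta}}{16}.
\end{equation}

Let $F_k$ be the average of $\sqrt{d_i(J)}$ over all arms and all level-$k$ blocks. Then $F_m\ge0$, and $F_0\le\sqrt2$ by concavity. The value of $d_i$ on a block is the mean of its values $d',d$ on the two halves. So $F_{k-1}-F_k$ is the average, over arms and level-$(k-1)$ blocks, of
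\[
G(d',d)=\sqrt{\frac{d'+d}2}-\frac{\sqrt{d'}+\sqrt d}2\ \ge0 .
\]
On the region $d'\le d$, the function $G$ is nonincreasing in $d'$ and nondecreasing in $d$. On $E_i$ it is therefore at least $G(8,32)=\sqrt{20}-\sqrt{18}>1/5$. By \eqref{eq:jump},
\[
\sqrt2\ \ge\ \sum_{k=1}^m\E_P[F_{k-1}-F_k]\ \ge\ \frac{m\,e^{-\beta}}{80}.
\]
Together with \eqref{eq:four}, this shows $e^\beta\ge\max\{4,m/114\}$. Hence
\begin{equation}\label{eq:lb1}
C=\Omega\big(n\ln(m+4)\big)\qquad\text{for }n\ge66 .
\end{equation}

\paragraph{Step 3: the logarithmic term.}
Now let $n\ge2$ be arbitrary, and put $\varepsilon=16\sqrt{C/\tau}$. Under $P$, let arm~2 have independent Bernoulli losses of mean $1/2+\varepsilon$, and let all other losses equal $1/2$. The expected regret against arm~1 on the first $\tau2^m$ rounds is at most $\sqrt{C\tau2^m}$. So the expected number of plays of arm~2 in these rounds is at most $\tau2^{m/2}/16$. In some block $J$ of length $\tau$ it is at most $\tau2^{-m/2}/16$.

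Let $E$ be the event that arm~2 is played at least $\tau/2$ times in $J$. Then $P(E)\le2^{-m/2}/8$. Let $Q$ change the mean of arm~2 to $1/2-\varepsilon$ during $J$. The expected regret on $J$ is at most $\sqrt{C\tau}=\varepsilon\tau/16$, so $Q(E)\ge7/8$. Lemma~\ref{lem:change} with $u=\tau$ gives $e^{6144C}\ge6\cdot2^{m/2}$. Thus
\begin{equation}\label{eq:lb2}
C=\Omega(m+1).
\end{equation}

Finally, $H(T/\tau)\le n\ln(m+4)+m+1$. For $n\ge66$, the theorem follows from \eqref{eq:lb1} and \eqref{eq:lb2}. For $n<66$, it follows from \eqref{eq:lb2} alone. \qed

\section{Proof of Theorem~\ref{thm:max}}\label{app:max}

\paragraph{Upper bound.}
Let $X_t\le b$ be an adapted sequence, and let $0<\lambda\le1/b$. The inequality $e^x\le1+x+x^2$ for $x\le1$ gives $\E_te^{\lambda X_t}\le\exp(\lambda\E_tX_t+\lambda^2\E_tX_t^2)$. By Markov's inequality, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:conc}
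\sum_tX_t\le\sum_t\E_tX_t+\lambda\sum_t\E_tX_t^2+\frac u\lambda .
\end{equation}
If also $X_t\ge0$, the choice $\lambda=1/b$ makes the right side at most $2\sum_t\E_tX_t+bu$.

Fix a block $J$ of level $k\le K$ and an arm $i$. Write $L_k$ and $\eta_k$ as $\Lambda$ and $\eta$. We apply \eqref{eq:conc} three times, using Lemma~\ref{lem:range}, \eqref{eq:q} and \eqref{eq:stable}.
\begin{enumerate}
\item Take $X_t=\sum_{j\ge k}g_j^2\le\sum_{j\ge k}(4\eta_j)^{-2}\le1/(8\eta^2)$. Then $\sum_JX_t\le12V+u/(8\eta^2)$, and Lemma~\ref{lem:congestion} gives $\sum_J\rho_k\le2\Lambda+u/\eta^2$.
\item Take $X_t=s_k(i)z_k(i)^2\le(3+3n)/(2\eta)\le3n/\eta$. Then $\sum_JX_t\le48\sum_J\rho_k+3nu/\eta$.
\item Take $X_t=\ell_t(x_t)-\ell_t(i)-\hat r(i)\le4n$. Here $\E_tX_t=0$ and $\E_tX_t^2\le2+2(3+3n)\le10n$. With $\lambda=\min\{1/(4n),\sqrt{u/(n\Lambda)}\}$ we get $\sum_JX_t\le11\sqrt{n\Lambda u}+4nu$.
\end{enumerate}
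Substitute these bounds into Lemma~\ref{lem:coordinate}. With probability at least $1-3e^{-u}$,
\[
\Reg(J,i)=O\big(\sqrt{C_k\Lambda}+u/\eta+\sqrt{n\Lambda u}+nu\big).
\]
The term $nu$ can be dropped. Indeed, it is at most $\sqrt{n\Lambda u}$ if $nu\le\Lambda$, and otherwise $\Reg(J,i)\le\Lambda\le\sqrt{n\Lambda u}$. Set $u=(k+1)v$ with $v\ge1$. Since $k+1\le C_k\le2n(k+1)$, the bound becomes $O\big(v\sqrt{n(k+1)L_k}\big)$.

The losses are fixed, so each block has a deterministic best arm. A union bound over the $2^k$ blocks of level $k$ has failure probability at most $3\cdot2^ke^{-(k+1)v}\le3e^{-v}$. Let $Y_k$ be the positive part of the largest regret on a level-$k$ block. Integrating over $v$ gives
\[
\E Y_k=O\big(\sqrt{n(k+1)L_k}\big).
\]
For unused levels the same bound follows from \eqref{eq:short}. If $k$ is the smallest level with $L_k\le L$, the regret on every interval of length $L$ is at most $2\sum_{j\ge k}Y_j$. The expectation of this sum is $O\big(\sqrt{nL\ln(eT/L)}\big)$.

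\paragraph{Lower bound.}
Take $M=\lfloor T/L\rfloor$ consecutive disjoint intervals of length $L$. Put $h=\ln(eM)$, so that $h=\Theta(\ln(eT/L))$ and $L\ge nh$.

First let $n\ge10$. In each interval, independently choose a uniformly random arm and give it mean $1/2-\varepsilon$, where $\varepsilon^2=nh/(30L)\le1/30$. All other arms have mean $1/2$. Given these choices, the losses are independent Bernoulli variables. Put $u=\lceil4L/n\rceil\le5L/n\le L/2$, so that $6\varepsilon^2u\le h$.

Condition on the history before one of the intervals $J$. At least half the arms always have $N_i(J)<u$. Apply Lemma~\ref{lem:change} with $Q$ the law of fair bits on $J$ and $P$ the law with arm $i$ planted, and average over $i$ using Jensen's inequality. The planted arm is observed fewer than $u$ times with conditional probability at least $e^{-h}/4=1/(4eM)$. So, with probability at least $1-e^{-1/(4e)}>1/12$, some interval has its planted arm played at most $L/2$ times.

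On each interval, the regret against the planted arm is $\varepsilon$ times the number of rounds in which that arm is not played, plus a sum of $L$ martingale differences, each with conditional range at most $2$. By Hoeffding's lemma, the expected minimum of these $M$ sums is at least $-\sqrt{2L\ln M}$. Therefore
\[
R^{\max}(L)\ge\frac{\varepsilon L}{24}-\sqrt{2L\ln M}\ge\Big(\frac{\sqrt n}{24\sqrt{30}}-\sqrt2\Big)\sqrt{Lh}.
\]
This proves the claim when $n$ exceeds a universal constant $n_0$.

For $2\le n\le n_0$, give arm~1 independent fair bits $\xi_t$ as losses, and give every other arm the losses $1-\xi_t$. The losses incurred by any learner are then independent fair bits. On each interval $J$ the best arm has loss $L/2-|\sum_{t\in J}\xi_t-L/2|$. If $M=1$, the expected regret is $\E|\sum_{t\in J}\xi_t-L/2|=\Omega(\sqrt L)$. If $M\ge2$, the largest regret is at least the maximum of $M$ independent centered $\mathrm{Binomial}(L,1/2)$ variables. By the standard binomial tail estimate, this maximum has expectation $\Omega(\sqrt{L\ln M})$ for $2\le M\le e^L$. In both cases $R^{\max}(L)=\Omega(\sqrt{Lh})=\Omega(\sqrt{nLh})$. \qed

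\end{document}
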